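\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{{|\!|\!|#1|\!|\!|}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title{Tight complexity bounds for generalized conditional gradient methods on convex multiobjective problems with unequal H\"older exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this paper, we determine how many subproblems a generalized conditional gradient method must solve on a convex multiobjective composite problem whose smooth parts have H\"older continuous gradients, with exponents ranging from $\nu_{\min}$ to $\nu_{\max}$. The methods considered solve the usual min--max subproblem at each iterate, and may then move to any feasible point in the affine hull of the initial point and the solutions found so far. The norm is Euclidean and the dimension is unrestricted. We show that the worst-case number of subproblems needed to reduce the gap function to $\eps$ is of order $\eps^{-\min\{1/\nu_{\min},\,1+1/\nu_{\max}\}}$. It is of order $\eps^{-1/\nu_{\min}}$ if the output must also be no worse than the initial point in every objective. Both orders are attained by parameter-free methods. In particular, the rate $O(k^{-\nu})$ of Chen, Tang and Yang cannot be improved by any step size rule or by corrective steps. This holds even for one objective, where conditional gradient sliding is known to be faster for every $\nu<1$. Finally, we extend the second lower bound to all deterministic first-order algorithms that access the feasible set through linear min--max subproblems and are not told the inner product in which the H\"older condition holds.
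\end{abstract}

\section{Introduction}

A multiobjective optimization problem asks for a compromise between several objective functions. Descent methods seek such a compromise by moving along directions that improve all objectives at once. The objectives often come from different models, and some may be much smoother than others. Since one step size has to serve all of them, it is natural to ask which objective determines the speed of the method.

We study this question for the composite problem
\begin{equation}\label{mop}
\min_{x\in\R^{n}}\quad F(x)=G(x)+H(x),
\end{equation}
with components $f_i=g_i+h_i$, $i=1,\ldots,m$. Each $g_i:\R^n\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, each $h_i:\R^n\to\R$ is continuously differentiable, and $\Omega={\rm dom}(G)$ is nonempty and compact. Given an initial point $x^0\in\Omega$, we make the following assumptions.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
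\item\label{A1} The diameter of $\Omega$ is at most $D$, and $\|\nabla h_i(x)-\nabla h_i(y)\|\le M_i\|x-y\|^{\nu_i}$ for all $x,y\in\Omega$ and all $i$, where $D,M_i>0$ and $\nu_i\in(0,1]$.
\item\label{A2} $f_i(x^0)-\inf_{\Omega}f_i\le\Delta$ for all $i$, where $\Delta>0$.
\end{enumerate}
We write $\nu_{\min}$ and $\nu_{\max}$ for the smallest and the largest exponent.

The conditional gradient (Frank--Wolfe) method was extended to several objectives by Assun\c{c}\~ao, Ferreira and Prudente \cite{AFP21,AFP23}. Each iteration solves a min--max subproblem, whose optimal value $\theta(x)\le0$ measures criticality. Building on the scalar work of Ito, Lu and He \cite{ILH}, Chen, Tang and Yang \cite{CTY} proposed two step size rules for \eqref{mop} with a common H\"older exponent $\nu$. Both rules find a point with $|\theta(x)|\le\eps$ in $O(\eps^{-1-1/\nu})$ iterations, and in $O(\eps^{-1/\nu})$ iterations in the convex case; see \cite{Gha,Nes18} for earlier scalar bounds. Under \ref{A1}, these results apply with $\nu=\nu_{\min}$. The least smooth objective also governs the known bounds for multiobjective projected and proximal gradient methods \cite{AAS,MIY,PG}. Recently, Chen et al.\ \cite{CZTY} observed that a conditional gradient step based on the largest Lipschitz constant can be too conservative, and designed a step that uses the individual constants.

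Less is known about lower bounds. For $m=1$ and $\nu=1$, the simplex example of Jaggi \cite{Jag} and Lan \cite{Lan} shows that the order $\eps^{-1}$ is optimal. Recent work treats curved feasible sets \cite{GL,HRP} and smooth feasible sets \cite{Pok}. Sampaio \cite{Sam} obtained multiobjective lower bounds for Lipschitz gradients from scalar hard instances. For $\nu<1$, Guzm\'an and Nemirovski \cite{GN} proved that $\eps^{-1/\nu}$ is optimal up to a logarithmic factor when smoothness and diameter are measured in the $\ell_\infty$-norm. The Euclidean setting of \cite{CTY} is different. There, the simplex example with objective $\|x\|^{1+\nu}$ gives only $\eps^{-2/(1+\nu)}$. Moreover, the sliding method of Ouyang and Squires \cite{OS} needs only $O(\eps^{-4/(1+3\nu)})$ linear minimizations, and $4/(1+3\nu)<1/\nu$. Hence no lower bound that is valid for all projection-free algorithms can decide whether the convex rate of \cite{CTY} is sharp.

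We settle this question, and the question of unequal exponents, for all methods that solve the min--max subproblem at their iterates and stay in the affine hull of $x^0$ and the solutions obtained (Definition~\ref{def:seq}). Put
\begin{equation}\label{NR}
C_i=M_iD^{1+\nu_i},\qquad N_i=\max\left\{1,(C_i/\eps)^{1/\nu_i}\right\},\qquad R=\Delta/\eps,
\end{equation}
and let $N_{\min}$ and $N_{\max}$ be the smallest and the largest $N_i$. Our contributions are the following.
\begin{itemize}
\item For convex $H$ and $\eps\le\Delta/64$, the worst-case number of subproblems that the best such method needs in order to reach $|\theta(x)|\le\eps$ is
\[
\Theta\big(\min\{N_{\max},\,RN_{\min}\}\big).
\]
It is $\Theta(N_{\max})$ if $f_i(x)\le f_i(x^0)$ is also required for all $i$ (Theorem~\ref{thm:main}). The hidden constants depend only on $\nu_{\min}$. Thus a smoother objective improves the exponent of $1/\eps$ exactly when some objective is allowed to deteriorate and $1/\nu_{\min}-1/\nu_{\max}>1$. For equal exponents, the convex rate of \cite{CTY} is optimal in this class (Corollary~\ref{cor:rate}).
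\item The bound $O(RN_{\min})$ is attained, without convexity, by a parameter-free method that keeps its step size until every objective has rejected it (Theorem~\ref{thm:up2}).
\item When no objective may deteriorate, the lower bound of order $N_{\max}$ holds for arbitrary deterministic algorithms based on first-order information and linear min--max subproblems, provided that the inner product in \ref{A1} is hidden from them (Theorem~\ref{thm:oracle}). So the gain of \cite{OS} cannot be had without knowing the inner product.
\end{itemize}

The hard problems depend on $\eps$, and their dimension grows with the lower bound. Their main ingredient is a convex function that forces the method to discover the vertices of a simplex in a prescribed order. Its gradients have bounded variation, which gives it the right H\"older constant in a suitable Euclidean norm. To our knowledge, the resulting Euclidean bound is new even for $m=1$ when $\nu<1$.

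Section~\ref{sec:pre} fixes the notation and the class of methods. Section~\ref{sec:up} presents two parameter-free methods and their complexity. Section~\ref{sec:fun} constructs the functions from which the hard problems are built. Section~\ref{sec:low} proves the lower bounds, and Section~\ref{sec:con} contains some concluding remarks.

\section{Notations and Preliminaries}\label{sec:pre}

\subsection{Some notations and basic results}

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ stand for the standard inner product and its norm. We write $\langle m\rangle=\{1,\ldots,m\}$ and $e=(1,\ldots,1)^\top\in\R^m$, and $\preceq$ is the componentwise order. The $l$-th unit vector is $e_l$, the $l$-th partial derivative is $\partial_l$, and $\chi_J=\sum_{l\in J}e_l$. Besides \eqref{NR}, we use the constants
\begin{equation}\label{const}
b=\nu_{\min},\qquad \kappa=2^{1+1/b},\qquad \Gamma=20/b^2,\qquad c=(16\Gamma)^{-1/b}.
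\end{equation}
Given $m\geq1$, $(\nu_i,M_i)_{i\in\langle m\rangle}$, $D$ and $\Delta$, let $\mathcal P$ be the class of all problems \eqref{mop}, in any dimension and with a given initial point, that satisfy \ref{A1} and \ref{A2} and in which every $h_i$ is convex.

In our examples, every $g_i$ is the indicator function of a polytope $\Omega$. It is convenient to describe them in coordinates that are not orthonormal.

\begin{lemma}\label{lem:change}
Let $\tn{\cdot}$ be a norm on $\R^n$ induced by an inner product, with dual norm $\tn{\cdot}_*$. Suppose that $\Omega$ has diameter at most $D_0>0$ in this norm and that, for all $i\in\langle m\rangle$ and $x,y\in\R^n$,
\[
\tn{\nabla h_i(x)-\nabla h_i(y)}_*\le L_i\tn{x-y}^{\nu_i},\qquad\text{where}\quad L_iD_0^{1+\nu_i}\le C_i.
\]
Then {\rm\ref{A1}} holds with respect to the norm $(D/D_0)\tn{\cdot}$ and its dual. After an invertible linear change of variables, it holds in the standard norm.
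\end{lemma}

\begin{proof}
In the rescaled norm, the diameter is at most $D$ and the H\"older constants are at most $L_i(D_0/D)^{1+\nu_i}\le M_i$. Choose an invertible matrix $B$ with $\|Bx\|=(D/D_0)\tn{x}$, and substitute $x'=Bx$. A gradient $w$ becomes $B^{-\top}w$, and $\|B^{-\top}w\|$ is the dual of the rescaled norm evaluated at $w$.
\end{proof}

\subsection{The gap function}

For $x\in\Omega$, the gap function of \cite{AFP23} is the optimal value of the subproblem
\begin{equation}\label{sub}
\theta(x)=\min_{s\in\Omega}\max_{i\in\langle m\rangle}\{g_i(s)-g_i(x)+\langle\nabla h_i(x),s-x\rangle\}.
\end{equation}
It is nonpositive, and it vanishes exactly at the Pareto critical points \cite{AFP23}. We call $x$ \emph{$\eps$-critical} if $|\theta(x)|\le\eps$. We also use the merit function of Tanabe, Fukuda and Yamashita \cite{TFY},
\[
u_0(x)=\sup_{y\in\Omega}\min_{i\in\langle m\rangle}\{f_i(x)-f_i(y)\}\ge0,
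\]
which equals $f_1(x)-\min f_1$ when $m=1$. The first two items below are the basic estimates of \cite{CTY}, with the constants of the objectives kept separate.

\begin{lemma}\label{lem:gap}
Suppose that {\rm\ref{A1}} holds. Let $x\in\Omega$, let $s$ solve \eqref{sub}, and let $t\in(0,1]$ and $i\in\langle m\rangle$. Then
\begin{enumerate}[label=\textup{(\roman*)}]
\item $f_i(x+t(s-x))\le f_i(x)-t|\theta(x)|+C_it^{1+\nu_i}$;
\item if $H$ is convex, then $u_0(x)\le|\theta(x)|$;
\item if $|\theta(x)|\ge\eps$ and $t\le 2|\theta(x)|/(\kappa\eps N_i)$, then
\begin{equation}\label{test}
f_i(x+t(s-x))\le f_i(x)-\tfrac12\,t|\theta(x)|.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Integrating \ref{A1} along the segment gives
\[
h_i(x+t(s-x))\le h_i(x)+t\langle\nabla h_i(x),s-x\rangle+C_it^{1+\nu_i}.
\]
Adding $g_i(x+t(s-x))\le g_i(x)+t(g_i(s)-g_i(x))$ yields (i). If $H$ is convex, then $f_i(y)-f_i(x)\ge g_i(y)-g_i(x)+\langle\nabla h_i(x),y-x\rangle$ for all $i$ and all $y\in\Omega$. Hence $\max_i\{f_i(y)-f_i(x)\}\ge\theta(x)$, which is (ii). For (iii), note that $C_i\le\eps N_i^{\nu_i}$ and $2/\kappa=2^{-1/b}$. Therefore
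\[
C_it^{\nu_i}\le\eps(N_it)^{\nu_i}\le\eps\,2^{-\nu_i/b}(|\theta(x)|/\eps)^{\nu_i}\le|\theta(x)|/2,
\]
and \eqref{test} follows from (i).
\end{proof}

\begin{definition}\label{def:seq}
A finite or infinite sequence $x^0,x^1,\ldots$ is a \emph{conditional gradient sequence} for \eqref{mop} if there are solutions $s^k$ of \eqref{sub} at $x=x^k$ such that
\[
x^{k+1}\in\Omega\cap\aff\{x^0,s^0,\ldots,s^k\}\qquad\text{for all }k.
\]
\end{definition}

This covers the update $x^{k+1}=x^k+t_k(s^k-x^k)$ with any step sizes that preserve feasibility, and hence the methods of \cite{AFP21,AFP23,CTY,CZTY}. It also covers restarts, as well as away, pairwise and fully corrective steps over the points $x^0,s^0,\ldots,s^k$. For $m=1$, and with the convex hull in place of the affine hull, these are the hull-based methods of \cite{Pok}. The values of $\theta$ and $u_0$ and the class of conditional gradient sequences are preserved by the change of variables in Lemma~\ref{lem:change}. Multiplying all objectives by the same $\lambda>0$ multiplies $\theta$ and $u_0$ by $\lambda$ and leaves the sequences unchanged.

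\begin{definition}
Let $\mathcal T(\eps)$ be the smallest integer $T$ such that every problem in $\mathcal P$ has a conditional gradient sequence with an $\eps$-critical point among $x^0,\ldots,x^{T-1}$. Define $\mathcal T^{\preceq}(\eps)$ in the same way, with the additional requirement that this point $x$ satisfy $F(x)\preceq F(x^0)$.
\end{definition}

The sequence may be chosen with full knowledge of the problem. Lower bounds for $\mathcal T$ and $\mathcal T^\preceq$ therefore hold however much work is spent on choosing the steps.

\section{Two parameter-free generalized multiobjective conditional gradient methods}\label{sec:up}

In this section, we prove the upper bounds. The first method uses the Armijo rule of \cite{AFP23}. Its analysis follows \cite{CTY,ILH}, and is included because we need the dependence on the individual pairs $(\nu_i,M_i)$.

\begin{algorithm}[H]
\caption{}\label{alg1}
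\begin{algorithmic}[1]
\Require $x^0\in\Omega$.
\For{$k=0,1,\ldots$}
\State Compute $\theta(x^k)$ and a solution $s^k$ of \eqref{sub}. If $\theta(x^k)=0$, return $x^k$.
\State Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\ldots\}$ such that \eqref{test} holds at $(x^k,s^k)$ for all $i$.
\State Set $x^{k+1}=x^k+t_k(s^k-x^k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:gap}(i), the step size is well defined. The sequence $\{F(x^k)\}$ is non-increasing.

\begin{theorem}\label{thm:up1}
Suppose that {\rm\ref{A1}} holds and that $H$ is convex. For every $\eps>0$, Algorithm~{\rm\ref{alg1}} finds an $\eps$-critical point $x$ with $F(x)\preceq F(x^0)$ within $5\kappa N_{\max}$ subproblems.
\end{theorem}

\begin{proof}
Write $\beta_k=|\theta(x^k)|$, $\gamma_k=u_0(x^k)$, $\Lambda=\kappa\eps N_{\max}$ and $C=\max_iC_i$. Since $C_i\le\eps N_i$ and $\kappa\ge4$, we have $\Lambda\ge4\max\{C,\eps\}$. Suppose that $T\ge1$ and $\beta_k>\eps$ for all $k<T$. For these $k$, Lemma~\ref{lem:gap}(iii) gives $t_k\ge\min\{1,\beta_k/\Lambda\}$. Every objective decreases by at least $t_k\beta_k/2$, so
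\begin{equation}\label{rec}
\gamma_{k+1}\le\gamma_k-\tfrac12\beta_k\min\{1,\beta_k/\Lambda\},\qquad \gamma_k\le\beta_k\qquad(k<T).
\end{equation}
If $t_0=1$, then Lemma~\ref{lem:gap}(i) gives $\gamma_1\le\gamma_0-\beta_0+C\le C$. If $t_0<1$, the same estimate gives $\beta_0<2C$, so $\gamma_1\le\gamma_0<2C$. In both cases $\gamma_1\le\Lambda$. By \eqref{rec}, we get $\gamma_{k+1}\le\gamma_k-\gamma_k^2/(2\Lambda)$ for $1\le k<T$. The function $\gamma\mapsto\gamma-\gamma^2/(2\Lambda)$ increases on $[0,\Lambda]$, so induction yields $\gamma_k\le2\Lambda/(k+1)$ for $1\le k\le T$.

Let $j=\lfloor2\Lambda/\eps\rfloor$. If $T>j$, then $\gamma_j<\eps$, and \eqref{rec} gives $(T-j)\eps^2/(2\Lambda)\le\gamma_j<\eps$. In all cases $T\le4\Lambda/\eps$, and hence $T+1\le5\kappa N_{\max}$.
\end{proof}

Algorithm~\ref{alg1} reduces the step size as soon as one objective fails the test \eqref{test}. The second method reduces it only after every objective has failed at least once with the current step size. Line searches that enforce a decrease for only some of the objectives go back at least to Mita, Fukuda and Yamashita \cite{MFY}.

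\begin{algorithm}[H]
\caption{}\label{alg2}
\begin{algorithmic}[1]
\Require $x^0\in\Omega$.
\For{$j=0,1,\ldots$}
\State Set $t=2^{-j}$, $x=x^0$ and $I=\langle m\rangle$.
\While{$I\ne\emptyset$}
\State Compute $\theta(x)$ and a solution $s$ of \eqref{sub}. If $\theta(x)=0$, return $x$.
\State Remove from $I$ every $i$ for which \eqref{test} fails.
\State Set $x\leftarrow x+t(s-x)$.
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:up2}
Suppose that {\rm\ref{A1}} and {\rm\ref{A2}} hold, where $H$ need not be convex. For every $\eps\in(0,\Delta]$, Algorithm~{\rm\ref{alg2}} finds an $\eps$-critical point within $5\kappa RN_{\min}$ subproblems.
\end{theorem}

\begin{proof}
Consider the subproblems solved before the first one with $|\theta(x)|\le\eps$. Suppose that $r+1$ of them belong to phase $j$. Then $I$ is nonempty after $r$ steps of this phase, so some objective has passed the test in all $r$ steps. By \ref{A2}, we have $r2^{-j}\eps/2\le\Delta$. Hence phase $j$ contains at most $2^{j+1}R+1$ of these subproblems.

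Let $J$ be the smallest integer with $2^J\ge\kappa N_{\min}/2$, so that $2^J<\kappa N_{\min}$. By Lemma~\ref{lem:gap}(iii), an index with $N_i=N_{\min}$ is not removed in phase $J$ while $|\theta(x)|>\eps$. So an $\eps$-critical point is found in phase $J$ at the latest. Since $R\geq1$, the total number of subproblems is at most
\[
1+\sum_{j=0}^J(2^{j+1}R+1)\le2^{J+2}R+J\le5\cdot2^JR\le5\kappa RN_{\min}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:both}\normalfont
The points at which Algorithm~\ref{alg2} solves \eqref{sub} form a conditional gradient sequence. The same is true if we alternate between the iterations of Algorithms~\ref{alg1} and \ref{alg2}. For $\eps\le\Delta$, this combined method needs at most $10\kappa\min\{N_{\max},RN_{\min}\}$ subproblems on $\mathcal P$, and it uses none of the parameters.
\end{remark}

\section{A family of convex functions with H\"older continuous gradients}\label{sec:fun}

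Fix an integer $K\ge1$ and put $d=3K$. Let
\[
S=\Big\{x\in\R^d_+:\sum_{l}x_l=1\Big\},\qquad S_k=\{x\in S:x_l=0\text{ for all }l>k\},\qquad \mu(x)=\sum_l l\,x_l.
\]
For $x\in S$, let $\last(x)$ be the largest $l$ with $x_l>0$. For $v\in\R^d$, put $v_0=v_{d+1}=0$ and $\var(v)=\sum_{l=0}^d|v_{l+1}-v_l|$. We use the two polytopes
\[
V=\{v\in\R^d_+:\var(v)\le2\},\qquad V^{\downarrow}=\{v\in\R^d:1\ge v_1\ge\cdots\ge v_d\ge0\}.
\]
They satisfy $0\in V^\downarrow\subseteq V\subseteq[0,1]^d$. For $W\in\{V,V^\downarrow\}$ and $q\ge1$, we smooth the support function of $W$ as in Nesterov \cite{Nes05}:
\[
p_{W,q}(x)=\max_{v\in W}\Big\{\langle v,x\rangle-\frac{\|v\|^2}{2q}\Big\},\qquad x\in\R^d.
\]
Smoothed maxima that reveal one coordinate at a time are a classical source of lower bounds \cite{GN,NY}. What matters here is the choice of $W$ and of the norm.

\begin{lemma}\label{lem:p}
Let $p=p_{W,q}$. Then
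\begin{enumerate}[label=\textup{(\roman*)}]
\item $p$ is convex and continuously differentiable, $\nabla p(x)$ is the projection of $qx$ onto $W$, and $\|\nabla p(x)-\nabla p(y)\|^2\le q\langle\nabla p(x)-\nabla p(y),x-y\rangle$ for all $x,y\in\R^d$;
\item if $x\in\R^d$ and $x_l=0$ for all $l>k$, then $\partial_lp(x)=0$ for all $l>k$;
\item $0\le p(x)\le\langle\nabla p(x),x\rangle\le1$ for all $x\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $p$ is a maximum of affine functions, and $p(x)=\frac q2\|x\|^2-\frac1{2q}{\rm dist}(qx,W)^2$. This gives the convexity and the formula for the gradient, which is also the maximizer in the definition of $p$. The inequality in (i) is the firm nonexpansiveness of the projection. For (ii), let $v=\nabla p(x)$ and replace its coordinates $l>k$ by zero. This operation preserves monotonicity and does not increase the variation, so the new vector lies in $W$. It is at least as close to $qx$ as $v$ is, and hence equals $v$. Item (iii) follows from $0\in W\subseteq[0,1]^d$ and $p(x)=\langle v,x\rangle-\|v\|^2/(2q)$.
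\end{proof}

\subsection{A Euclidean norm adapted to the order of the vertices}

We need a Euclidean norm in which $S$ has diameter at most one and $\nabla p_{W,q}$ has $\nu$-H\"older constant of order $q^\nu$, uniformly in $d$. For $x\in\R^d$, let $\widehat x(\xi)=\sum_lx_l\exp(\mathrm i\pi l\xi)$, and define
\begin{equation}\label{norm}
\tn{x}^2=\frac b4\int_0^1\xi^{-\sigma}|\widehat x(\xi)|^2\,\mathrm d\xi,\qquad\text{where}\quad\sigma=\frac{1-b}{1+b}\in[0,1).
\end{equation}
This quadratic form is finite and positive definite, so $\tn{\cdot}$ is induced by an inner product. It is a discrete Sobolev norm of negative order. Power weights of this kind are familiar from the helices of von Neumann and Schoenberg \cite{vNS}. The estimate \eqref{interp} below is a standard interpolation inequality between $\ell_2$ and bounded variation, which we prove with explicit constants.

\begin{proposition}\label{prop:holder}
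The simplex $S$ has diameter at most $1$ in the norm \eqref{norm}. Moreover, for all $W\in\{V,V^\downarrow\}$, $q\ge1$ and $\nu\in[b,1]$,
\[
\tn{\nabla p_{W,q}(x)-\nabla p_{W,q}(y)}_*\le\Gamma q^\nu\,\tn{x-y}^\nu\qquad\text{for all }x,y\in\R^d.
\]
\end{proposition}

\begin{proof}
We have $\tn{e_l}^2=b/(4(1-\sigma))=(1+b)/8\le1/4$, which proves the first claim.

Let $w=\nabla p_{W,q}(x)-\nabla p_{W,q}(y)$, and assume $w\ne0$. For every $z\in\R^d$, we have $\langle w,z\rangle={\rm Re}\int_0^1\widehat w(\xi)\,\overline{\widehat z(\xi)}\,\mathrm d\xi$. In particular, $\int_0^1|\widehat w(\xi)|^2\,\mathrm d\xi=\|w\|^2$. Put $\tau=(1-\nu)/(1+\nu)\in[0,\sigma]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{dual}
\tn{w}_*^2\le\frac4b\int_0^1\xi^{\sigma}|\widehat w(\xi)|^2\,\mathrm d\xi\le\frac4b\int_0^1\xi^{\tau}|\widehat w(\xi)|^2\,\mathrm d\xi.
\end{equation}
Both gradients lie in $V$, so $\var(w)\le4$. Furthermore,
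\[
(1-\exp(\mathrm i\pi\xi))\,\widehat w(\xi)=\sum_{l=1}^{d+1}(w_l-w_{l-1})\exp(\mathrm i\pi l\xi),
\]
and $|1-\exp(\mathrm i\pi\xi)|=2\sin(\pi\xi/2)\ge2\xi$ on $[0,1]$. Hence $|\widehat w(\xi)|\le2/\xi$ on $(0,1]$. Treating the ranges $\xi\le r$ and $\xi>r$ separately, we obtain, for every $r>0$,
\[
\int_0^1\xi^\tau|\widehat w(\xi)|^2\,\mathrm d\xi\le r^\tau\|w\|^2+4\int_r^\infty\xi^{\tau-2}\,\mathrm d\xi=r^\tau\|w\|^2+\frac{4r^{\tau-1}}{1-\tau}.
\]
Take $r=\|w\|^{-2}$ and note that $1-\tau=2\nu/(1+\nu)\ge b$. Together with \eqref{dual}, this gives
\begin{equation}\label{interp}
\tn{w}_*^2\le\frac4b\Big(1+\frac4b\Big)\|w\|^{2(1-\tau)}\le\Gamma\big(\|w\|^2\big)^{\frac{2\nu}{1+\nu}}.
\end{equation}
By Lemma~\ref{lem:p}(i), we have $\|w\|^2\le q\,\tn{w}_*\,\tn{x-y}$. Substituting this into \eqref{interp} yields
\[
\tn{w}_*^{\frac2{1+\nu}}\le\Gamma\big(q\,\tn{x-y}\big)^{\frac{2\nu}{1+\nu}}.
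\]
Raise both sides to the power $(1+\nu)/2\le1$ and use $\Gamma\ge1$.
\end{proof}

\subsection{The objective functions}

The least smooth objective will be built from
\[
\varphi=p_{V^\downarrow,K}.
\]

\begin{lemma}\label{lem:phi}
Let $x\in S_K$. Then
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\varphi(x)-\varphi(e_d)\ge1/3$;
\item $\partial_l\varphi(x)>0$ for $l\le\last(x)$, and $\partial_l\varphi(x)=0$ for $l>\last(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The choice $v=\chi_{\langle K\rangle}$ gives $\varphi(x)\ge1/2$. Every $v\in V^\downarrow$ satisfies $\|v\|^2\ge3Kv_d^2$, so $\varphi(e_d)\le\max_t\{t-3t^2/2\}=1/6$. This proves (i).

The second part of (ii) is Lemma~\ref{lem:p}(ii). For the first part, let $k=\last(x)$ and $v=\nabla\varphi(x)$. Suppose that the first index $j$ with $v_j=0$ satisfies $j\le k$. Then $v$ vanishes on $J=\{j,\ldots,k\}$, and $v+t\chi_J\in V^\downarrow$ for small $t>0$. The optimality condition of the projection gives $0\ge\langle Kx-v,\chi_J\rangle\ge Kx_k>0$, a contradiction.
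\end{proof}

The other objectives must be smoother than $\varphi$. At the same time, their linearizations must decrease faster than that of $\varphi$ towards every undiscovered vertex, so that they do not influence the subproblem. For integers $1\le q\le K$, define
\[
\psi_1=-4\mu,\qquad\psi_q=4\,p_{V,q}-\frac4q\,\mu\quad(q\ge2).
\]
The first term of $\psi_q$ provides this decrease when $x$ is concentrated on the $q$ vertices just before the new one, and the linear term provides it otherwise. The price is that $\psi_q$ drops by an amount of order $K/q$ along the simplex. This trade-off is the origin of the product $RN_{\min}$.

\begin{lemma}\label{lem:psi}
Let $1\le q\le K$ be an integer and let $x\in S_K$. Then
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\langle\nabla\psi_q(x),e_l-x\rangle\le-2$ for all $l>\last(x)$;
\item $\psi_q(x)-\psi_q(e_d)\ge4$;
\item $\psi_q(e_1)-\min_S\psi_q\le16K/q$.
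\end{enumerate}
\end{lemma}

\begin{proof}
Let $l>\last(x)$. For $q=1$, item (i) follows from $l-\mu(x)\ge1$. For $q\ge2$, let $J=\{j\in\langle d\rangle:l-q\le j<l\}$ and $\omega=\sum_{j\in J}x_j$. Since $\chi_J\in V$ and $\|\chi_J\|^2\le q$, we have $p_{V,q}(x)\ge\omega-1/2$. Also, $l-\mu(x)=\sum_{j<l}(l-j)x_j\ge q(1-\omega)$. By Lemma~\ref{lem:p}(ii) and (iii),
\[
\langle\nabla\psi_q(x),x-e_l\rangle=4\langle\nabla p_{V,q}(x),x\rangle+\frac4q\,(l-\mu(x))\ge4\Big(\omega-\frac12\Big)+4(1-\omega)=2.
\]
On $S$ we have $0\le p_{V,q}\le1$ and $1\le\mu\le3K$. Since $\mu(e_d)-\mu(x)\ge2K$, the difference in (ii) is at least $-4+8K/q\ge4$. The difference in (iii) is at most $4+12K/q\le16K/q$.
\end{proof}

\section{Lower complexity bounds}\label{sec:low}

Throughout this section, the objectives are numbered so that $N_1=N_{\max}$. We will use the implication
\begin{equation}\label{budget}
1\le q\le cN_i\quad\Longrightarrow\quad16\,\Gamma\eps\,q^{\nu_i}\le C_i.
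\end{equation}
Indeed, since $c<1$, the hypothesis forces $N_i>1$. Hence $\eps N_i^{\nu_i}=C_i$, while $c^{\nu_i}\le c^b=1/(16\Gamma)$.

\subsection{Finding an approximately critical point}

The following proposition holds for every choice of solutions of the subproblem.

\begin{proposition}\label{prop:chain}
Let $K\geq1$ and $q_2,\ldots,q_m\in\langle K\rangle$. There is $\delta\in(0,1/(100K)]$ such that the problem with
\[
\Omega=S,\qquad x^0=e_1,\qquad h_1=\varphi+\delta\mu,\qquad h_i=\psi_{q_i}\quad(i\ge2)
\]
has the following property. For every conditional gradient sequence, all $k<K$ and all $i\in\langle m\rangle$, we have $h_i(x^k)-h_i(e_d)>1/4$. In particular, $u_0(x^k)>1/4$.
\end{proposition}

\begin{proof}
We first show that $\delta$ can be chosen so that
\begin{equation}\label{dominate}
\langle\nabla h_i(x),e_l-x\rangle\le\langle\nabla h_1(x),e_l-x\rangle
\end{equation}
for all $i\ge2$, all $x\in S_K$, and all $l\in\langle d\rangle$ that minimize $\partial_lh_1(x)$. Otherwise there are counterexamples for a sequence $\delta\downarrow0$. Along a subsequence, the indices $i$ and $l$ are constant and the points converge to some $x\in S_K$. By continuity of the gradients, $l$ minimizes $\partial_l\varphi(x)$ and
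\[
\langle\nabla\psi_{q_i}(x),e_l-x\rangle\ge\langle\nabla\varphi(x),e_l-x\rangle.
\]
Since $\last(x)\le K<d$, Lemma~\ref{lem:phi}(ii) shows that $l>\last(x)$. The right-hand side is at least $-1$ by Lemma~\ref{lem:p}(iii), and the left-hand side is at most $-2$ by Lemma~\ref{lem:psi}(i). This contradiction proves \eqref{dominate}.

Now let $x\in S_k$ with $k\le K$. The maximum in \eqref{sub} includes the first objective, so $\theta(x)\ge\min_{s\in S}\langle\nabla h_1(x),s-x\rangle$. By \eqref{dominate}, equality holds. Every solution of \eqref{sub} therefore minimizes $\langle\nabla h_1(x),\cdot\rangle$ over $S$. For $l\ge k+1$ we have $\partial_lh_1(x)=\delta l$, which increases strictly with $l$. Hence every solution lies in $S_{k+1}$.

Since $S\cap\aff(S_k)=S_k$, induction gives $x^k\in S_{k+1}\subseteq S_K$ for $k<K$. By Lemma~\ref{lem:phi}(i), we have $h_1(x^k)-h_1(e_d)\ge1/3-3K\delta>1/4$. The other objectives are covered by Lemma~\ref{lem:psi}(ii).
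\end{proof}

The case of one objective already answers the question about the rate of \cite{CTY}.

\begin{corollary}\label{cor:rate}
Let $\nu\in(0,1]$ and $M,D>0$, and let $K\ge1$ be an integer. There are a simplex $\Omega\subset\R^{3K}$ of Euclidean diameter at most $D$, a vertex $x^0$ of $\Omega$, and a convex function $h$ with $\|\nabla h(x)-\nabla h(y)\|\le M\|x-y\|^\nu$ on $\R^{3K}$, such that every conditional gradient sequence for $\min_\Omega h$ satisfies
\[
|\theta(x^k)|\ge h(x^k)-\min_\Omega h>\frac{\nu^2}{80}\cdot\frac{MD^{1+\nu}}{K^\nu}\qquad\text{for all }k<K.
\]
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:chain} with $m=1$ and $b=\nu$, and multiply the objective by $MD^{1+\nu}/(\Gamma K^\nu)$. Then use Proposition~\ref{prop:holder} and Lemmas~\ref{lem:change} and \ref{lem:gap}(ii).
\end{proof}

Take $m$ copies of this objective, and let $x^*$ be its minimizer. Then $F(x^*)\preceq F(x^k)$ for all $k$, as assumed in \cite[Theorems 3.5 and 4.7]{CTY}. So the order $MD^{1+\nu}k^{-\nu}$ in those theorems is sharp, both for the objective values and for the gap. We now turn to unequal smoothness.

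\begin{theorem}\label{thm:low1}
Let $0<\eps\le\Delta/64$, and let $K$ be an integer with
\[
1\le K\le c\min\{N_{\max},\,RN_{\min}/128\}.
\]
Then $\mathcal P$ contains a problem of dimension $3K$ for which every conditional gradient sequence satisfies $|\theta(x^k)|\ge u_0(x^k)>\eps$ for all $k<K$.
\end{theorem}

\begin{proof}
For $i\ge2$, let $q_i=\min\{K,\max\{1,\lfloor cN_i\rfloor\}\}$. Take the problem of Proposition~\ref{prop:chain} and multiply all objectives by $4\eps$. They are convex, and $u_0(x^k)>\eps$ for $k<K$. It remains to verify \ref{A1} and \ref{A2}.

We apply Proposition~\ref{prop:holder} with the exponent $\nu_i\in[b,1]$ to the $i$-th objective; the norm \eqref{norm} is the same for all $i$. The first gradient has H\"older constant at most $4\eps\Gamma K^{\nu_1}$, which is at most $C_1$ by \eqref{budget}. If $q_i=1$, the $i$-th objective is linear. If $q_i\ge2$, then $q_i\le cN_i$, and its gradient has H\"older constant at most $16\eps\Gamma q_i^{\nu_i}\le C_i$. Lemma~\ref{lem:change} with $D_0=1$ gives \ref{A1} after a change of variables.

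The first objective exceeds its minimum at $e_1$ by at most $4\eps\le\Delta$, because $0\le\varphi\le1$ on $S$ and $e_1$ minimizes $\mu$. For $i\ge2$, we have $q_i\ge\min\{K,cN_{\min}/2\}$, and hence
\[
\frac K{q_i}\le\max\Big\{1,\frac{2K}{cN_{\min}}\Big\}\le\frac R{64}.
\]
By Lemma~\ref{lem:psi}(iii), the $i$-th objective exceeds its minimum at $e_1$ by at most $64\eps K/q_i\le\Delta$. This proves \ref{A2}.
\end{proof}

\begin{remark}\normalfont
Theorem~\ref{thm:low1} is a statement about the subproblem \eqref{sub}. The scalar gap of any single objective over $\Omega$ bounds $|\theta|$ from above. If we discard all objectives except one with $N_i=N_{\min}$, then Algorithm~\ref{alg1} finds an $\eps$-critical point of a problem in $\mathcal P$ with $O(N_{\min})$ scalar subproblems. Compared with this bound, using the common descent directions given by \eqref{sub} costs a factor of order $\min\{N_{\max}/N_{\min},R\}$, whatever the steps.
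\end{remark}

\subsection{Finding an approximately critical point that is no worse than the initial point}

If no objective may deteriorate, the smoother objectives give no advantage, even when they are linear. We add a variable $z$ that trades the first objective against the others. Let $Z=R/8$ and $0\le\delta\le1/(100K)$, and consider
\begin{equation}\label{pz}
\begin{gathered}
\Omega=S\times[-Z,0],\qquad x^0=(e_1,0),\\
h_1(x,z)=8\eps\,(\varphi(x)+\delta\mu(x)-z),\qquad h_i(x,z)=8\eps\,(\delta\mu(x)+z)\quad(i\ge2).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:z}
Let $0<\eps\le\Delta/64$ and $1\le K\le cN_{\max}$. Then problem \eqref{pz} is convex and satisfies {\rm\ref{A2}}. It satisfies the hypotheses of Lemma~{\rm\ref{lem:change}} for the norm $(\tn{x}^2+z^2/Z^2)^{1/2}$ with $D_0=\sqrt2$. Moreover, every $(x,z)\in S_K\times[-Z,0]$ with $u_0(x,z)\le\eps$ satisfies $h_1(x,z)\ge h_1(x^0)+\Delta/2$.
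\end{lemma}

\begin{proof}
Convexity is clear. At $x^0$, the first objective exceeds its minimum by at most $8\eps$, and the others exceed theirs by $8\eps Z=\Delta$. The diameter is at most $\sqrt2$. Only $h_1$ is nonlinear, and its gradient has H\"older constant at most $L_1=8\eps\Gamma K^{\nu_1}$. By \eqref{budget}, we have $L_1D_0^{1+\nu_1}\le2L_1\le C_1$.

Let $(x,z)\in S_K\times[-Z,0]$. If $z\ge-Z+1/6$, then $(e_d,z-1/6)\in\Omega$, and Lemma~\ref{lem:phi}(i) gives
\[
h_i(x,z)-h_i(e_d,z-1/6)\ge8\eps\,(1/6-3K\delta)>\eps\qquad\text{for all }i\in\langle m\rangle.
\]
Thus $u_0(x,z)\le\eps$ forces $z<-Z+1/6$. In that case, since $Z\ge8$,
\[
h_1(x,z)-h_1(x^0)\ge8\eps\,(Z-1/6-1)\ge4\eps Z=\Delta/2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:low2}
Let $0<\eps\le\Delta/64$, and let $K$ be an integer with $1\le K\le cN_{\max}$. Then $\mathcal P$ contains a problem of dimension $3K+1$, with $h_2,\ldots,h_m$ linear, for which every conditional gradient sequence satisfies
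\[
|\theta(x^k)|\ge u_0(x^k)>\eps\qquad\text{or}\qquad f_1(x^k)\ge f_1(x^0)+\Delta/2
\]
for each $k<K$.
\end{theorem}

\begin{proof}
Take \eqref{pz} with $\delta=1/(100K)$. At a point of $S_k\times[-Z,0]$ with $k\le K$, Lemma~\ref{lem:p}(ii) gives $\partial_lh_i=8\eps\delta l$ for all $i$ and all $k<l\le d$. Moving positive mass from a simplex coordinate $l>k+1$ to the coordinate $k+1$ therefore decreases all the linearizations strictly. So every solution of \eqref{sub} lies in $S_{k+1}\times[-Z,0]$. By induction, $x^k\in S_K\times[-Z,0]$ for $k<K$. The claim follows from Lemmas~\ref{lem:z}, \ref{lem:change} and \ref{lem:gap}(ii).
\end{proof}

\begin{remark}\normalfont
The proof uses only that the slopes in the subproblem increase strictly along the undiscovered vertices. This property is shared by all nontrivial nonnegative combinations of the gradients $\nabla h_i$ at the current and earlier iterates. Hence Theorem~\ref{thm:low2} remains true if $s^k$ minimizes over $\Omega$ the maximum of finitely many affine functions with such slopes. This includes rescaled objectives, weighted sums and averaged gradients.
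\end{remark}

We can now state the main result.

\begin{theorem}\label{thm:main}
For the class $\mathcal P$ of convex problems and every $0<\eps\le\Delta/64$,
\[
\frac c{128}\min\{N_{\max},RN_{\min}\}\le\mathcal T(\eps)\le5\kappa\min\{N_{\max},RN_{\min}\}
\]
and
\[
cN_{\max}\le\mathcal T^\preceq(\eps)\le5\kappa N_{\max},
\]
where $c$ and $\kappa$ are given by \eqref{const}. The same bounds hold if $|\theta(x)|\le\eps$ is replaced by $u_0(x)\le\eps$. In particular, for fixed parameters and $\eps\downarrow0$,
\[
\mathcal T(\eps)=\Theta\Big(\eps^{-\min\left\{\frac1{\nu_{\min}},\,1+\frac1{\nu_{\max}}\right\}}\Big),\qquad\mathcal T^\preceq(\eps)=\Theta\Big(\eps^{-\frac1{\nu_{\min}}}\Big).
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:up1} and \ref{thm:up2} and Lemma~\ref{lem:gap}(ii). For either lower bound, let $K$ be its integer part. If $K\ge1$, then Theorem~\ref{thm:low1} or Theorem~\ref{thm:low2} shows that at least $K+1$ iterates are needed. If $K=0$, this is trivial.
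\end{proof}

\begin{remark}\normalfont
If one objective has a Lipschitz gradient, the exponent of $\mathcal T$ is $\min\{1/\nu_{\min},2\}$, so the transition occurs at $\nu_{\min}=1/2$. Below this value, convex problems are already as hard as Theorem~\ref{thm:up2} allows nonconvex ones to be. If all gradients are Lipschitz, with smallest constant $L_{\min}$ and largest constant $L_{\max}$, and $\eps\le\min\{L_{\min}D^2,\Delta/64\}$, then
\[
\mathcal T(\eps)=\Theta\Big(\min\Big\{\frac{L_{\max}D^2}\eps,\frac{L_{\min}D^2\Delta}{\eps^2}\Big\}\Big),\qquad\mathcal T^\preceq(\eps)=\Theta\Big(\frac{L_{\max}D^2}\eps\Big),
\]
with absolute constants. A descent rule that uses the individual constants, such as that of \cite{CZTY}, can help on particular problems. It cannot remove $L_{\max}$ from the convex worst case.
\end{remark}

\subsection{Algorithms that do not know the inner product}

The sliding method of \cite{OS} is not subject to Corollary~\ref{cor:rate}, because its linear subproblems contain the gradient of a Euclidean proximal term. We now show that access to the right inner product is indispensable for such a gain.

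Consider problems in which every $g_i$ is the indicator function of an unknown set $\Omega\subset\R^n$. A \emph{deterministic oracle algorithm} receives $x^0$, $\eps$ and the parameters of $\mathcal P$, makes queries of the following two kinds, and outputs a point of $\R^n$.
\begin{itemize}
\item In a \emph{first-order query}, it submits any point of $\R^n$ and receives the values and gradients of $h_1,\ldots,h_m$ there.
\item In a \emph{subproblem query}, it submits finitely many arbitrary affine functions and receives a minimizer of their maximum over $\Omega$. If there are several minimizers, the oracle chooses one.
\end{itemize}
The algorithm has \emph{budget} $(K,Q)$ if, whatever the answers, it makes fewer than $K$ subproblem queries and submits at most $Q$ vectors. Here we count query points, slopes and the output.

\begin{theorem}\label{thm:oracle}
Let $0<\eps\le\Delta/64$, and let $K,Q,n$ be positive integers with $K\le cN_{\max}$ and $n\ge3K+Q+1$. For every deterministic oracle algorithm on $\R^n$ with budget $(K,Q)$, there are a convex problem and a valid oracle for it such that
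\begin{enumerate}[label=\textup{(\roman*)}]
\item {\rm\ref{A2}} holds, and {\rm\ref{A1}} holds with respect to some inner product norm on $\R^n$ and its dual;
\item the output is not a point $x\in\Omega$ with $u_0(x)\le\eps$ and $F(x)\preceq F(x^0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use a resisting oracle in the manner of \cite{NY}. Write the points of $\R^n$ as $(y,z)\in\R^{n-1}\times\R$. For a matrix $A$ with orthonormal columns $a_1,\ldots,a_d\in\R^{n-1}$, consider the feasible set $AS\times[-Z,0]$, the initial point $(a_1,0)$, and the objectives $h_i(A^\top y,z)$, where $h_i$ is given by \eqref{pz} with $\delta=0$. Equip $\R^n$ with the norm
\[
\big(\tn{A^\top y}^2+\|y-AA^\top y\|^2+z^2/Z^2\big)^{1/2}.
\]
In this norm the feasible set has diameter at most $\sqrt2$, and the dual norm of $(Aw,0)$ is at most $\tn{w}_*$. So the H\"older constants do not exceed those of \eqref{pz}. By Lemmas~\ref{lem:z} and \ref{lem:change}, item (i) holds for every such $A$.

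We choose the columns while the algorithm runs, starting from any unit vector $a_1$. Each new column is a unit vector orthogonal to the earlier columns and to the $y$-parts of all vectors submitted so far. This is possible because $n-1\ge d+Q$. Suppose that $a_1,\ldots,a_k$ have been chosen.

At a first-order query $(y,z)$, the coordinates $l>k$ of $A^\top y$ will be zero. By Lemma~\ref{lem:p}(ii), the same is true of $\nabla\varphi(A^\top y)$. The answer thus depends only on $a_1,\ldots,a_k$, and no new column is chosen.

At a subproblem query, we choose $a_{k+1}$ after the slopes have been submitted. For fixed $z$, each submitted function will take the same value at all the points $(a_l,z)$ with $l>k$. Hence a minimizer over ${\rm conv}\{a_1,\ldots,a_{k+1}\}\times[-Z,0]$ is a minimizer over the whole feasible set. We return such a point, and repeat the earlier answer if the query has been made before.

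When the algorithm stops, at most $K$ columns have been chosen. We choose the remaining ones by the same rule, so that they are also orthogonal to the $y$-part of the output. All answers are valid for the resulting problem. If the output is feasible, it has the form $(Ax,z)$ with $x\in S_K$, and Lemma~\ref{lem:z} gives (ii).
\end{proof}

\section{Conclusions}\label{sec:con}

We have determined the worst-case complexity of generalized conditional gradient methods, in the sense of Definition~\ref{def:seq}, on convex multiobjective composite problems with H\"older continuous gradients. The bounds match up to factors that depend only on $\nu_{\min}$. For a common exponent, the order $k^{-\nu}$ obtained in \cite{CTY} is the best possible. For unequal exponents, the least smooth objective determines the complexity when the output must be no worse than the initial point. Without this requirement, the exponent of $1/\eps$ is $\min\{1/\nu_{\min},1+1/\nu_{\max}\}$, and a parameter-free method attains it. Our hard problems have growing dimension and their objectives are not strongly convex, so the lower bounds do not address fixed dimension or strongly convex objectives.

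\end{document}
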